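# How Fast Can Harm-Constrained Treatment Rules Be Learned? Minimax Rates and the Number of Outcome Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

The best individualized treatment rule under a budget on the worst-case harm rate treats those with the largest ratio of treatment effect to harm bound. Wu, Jiang, Luo and Geng (2025) bound the excess risk of a plug-in rule by its squared nuisance errors. For $s$-smooth outcome probabilities in $d$ covariates, this gives $N^{-2s/(2s+d)}$ up to logarithms. We determine how far this can be improved when the ratio has smoothness $\gamma\ge s$. Let the outcome have $J$ ordered levels, and let $d\ge2$ and $\gamma\ge1$. Under overlap and margin conditions, no rule has worst-case excess risk of smaller order than

$$N^{-2\bar s/(2\bar s+d)},\qquad \frac1{\bar s}=\frac{J-1}{J}\cdot\frac1s+\frac1J\cdot\frac1\gamma ,$$

even in a randomized trial with uniform covariates. For known smoothness, we construct a rule that attains this rate with no logarithmic loss. When $s\ge d/(2J)$, it needs neither the propensity score nor the covariate density. Otherwise it suffices to know the former and, if $s>1$, the latter. Thus, when $\gamma>s$, the plug-in bound improves by a power of $N$, but the usual rate for a $\gamma$-smooth target is unattainable, already for binary outcomes. If the number of outcome levels is unrestricted, the plug-in exponent cannot be improved for any $\gamma$.

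## 1. Introduction

An individualized treatment rule (ITR) uses a person's covariates to decide whether to treat. A treatment that helps a subgroup on average may still hurt some of its members. The fraction hurt is not identified, but it has a sharp upper bound (Lu et al., 2018; Kallus, 2022). For binary outcomes, the pessimistic strategy of Wu et al. (2025) maximizes the reward while keeping this bound below a threshold. Their Theorem 3 gives a plug-in rule an excess risk of $O_{\mathbb P}(a_N^2\vee r_N^2\vee N^{-1})$. Here $a_N$ and $r_N$ are the uniform errors in estimating the conditional average treatment effect (CATE) and the harm bound.

One may hope to do better, because the optimal rule ranks individuals only by the ratio of these two functions. For example, raising survival from 10% to 20%, from 30% to 60%, and from 80% to 90% all give the ratio one. The ratio can therefore be simple when prognosis is complicated. Without a harm constraint, a complicated prognosis does not affect the rate in a randomized trial, since a $\gamma$-smooth CATE can be learned by ordinary regression. We ask what survives of this under a harm constraint.

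The answer depends on the number of outcome levels. With $J$ levels, the harm bound is a minimum of $J$ functions. Suppose at most $m$ of them can be nearly tied, where $m=J$ is no restriction, and define

$$\alpha_m=\Big\{2+\frac{m-1}{m}\cdot\frac ds+\frac1m\cdot\frac d\gamma\Big\}^{-1}.\tag{1}$$

We obtain three results under the conditions of Section 2. First, for $d\ge2$ and $\gamma\ge1$, every rule has worst-case excess risk of order at least $N^{-2\alpha_m}$. Second, a rule based on products of $m$ independent regression estimates attains this rate if $s\ge d/(2m)$, or if the propensity score and covariate density are known. Without that knowledge, it still improves polynomially on the plug-in bound whenever $\gamma>s$. Third, for $d\geq 2$ no polynomial improvement is possible over bounded outcomes with arbitrarily many levels.

As an illustration, take a binary outcome with $d=4$, $s=1$ and $\gamma=4$. The plug-in exponent is $1/3$, and the exponent for an ordinary $\gamma$-smooth target is $2/3$. The minimax exponent is $4/9$.

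Harm-aware policy learning has been studied by Li et al. (2023), Ben-Michael et al. (2024) and, for ordinal outcomes, Zhang et al. (2026). These papers bound regret within a policy class. Scauda et al. (2026) study the ratio as a priority score at the population level. Jin and Egami (2026) obtain finite-sample safety and asymptotically optimal welfare. Semenova (2023) estimates averages of minima of regression functions, and Ge and Díaz (2026) give orthogonal learners for conditional odds and risk ratios.

The closest minimax results concern a smooth CATE with rough nuisances (Gao and Han, 2020; Kennedy et al., 2024; Hou and Li, 2026; Liu and Neykov, 2026) and a smooth variance with a rough mean (Shen et al., 2020). We share their use of two spatial scales. The obstruction in those problems is quadratic, and for the CATE it disappears when the propensity score is known. Ours has degree $m$ and persists under randomization. To our knowledge, the exponents (1) for $m\ge2$ and $\gamma>s$ are new.

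Section 2 specifies the model, Section 3 gives the lower bound, and Section 4 gives the matching rule. Section 5 concludes. Proofs are in the Supplementary Material.

## 2. Setup

### 2.1. Notation

We observe $N$ independent copies of $(X,A,Y)$. The covariates $X\in[0,1]^d$ have density $f$, and the treatment $A\in\{0,1\}$ has propensity score $e(x)$. The outcome is $Y=Y(A)$, where $Y(0),Y(1)\in\{0,\dots,J-1\}$, $J\ge2$, and larger values are better. Let $\tau(x)=\mathbb E\{Y(1)-Y(0)\mid X=x\}$, and put

$$g_j(x)=\mathbb P\{Y(1)<j\mid X=x\}+\mathbb P\{Y(0)>j\mid X=x\},\qquad g(x)=\min_{0\le j<J}g_j(x).$$

Given the two conditional marginals, $g(x)$ is the sharp upper bound on $\mathbb P\{Y(1)<Y(0)\mid X=x\}$ (Lu et al., 2018). For $J=2$, it equals $\min\{\mu_0(x),1-\mu_1(x)\}$, where $\mu_a(x)=\mathbb E\{Y(a)\mid X=x\}$. This is the function $\mathrm{THR}_U$ of Wu et al. (2025), who list ordinal outcomes as a direction for extension.

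The $s$-Hölder norm controls all derivatives of order at most $\lceil s\rceil-1$, together with the Hölder constant of exponent $s-\lceil s\rceil+1$ of the highest ones. The symbols $\mathbb E_X$ and $\mathbb P_X$ refer to a new covariate value, with the data fixed. Positive constants $c,C$ may change from line to line. They do not depend on $N$ or on the distribution within the model.

### 2.2. Problem Description

The pessimistic ITR maximizes $\mathbb E\{\pi(X)\tau(X)\}$ subject to $\mathbb E\{\pi(X)g(X)\}\le\lambda$. Define

$$r=\tau/g,\qquad \Psi(\beta)=\mathbb E[g(X)\,\mathbb I\{r(X)>\beta\}].$$

If $\Psi(\beta^\dagger)=\lambda$ for some $\beta^\dagger>0$, the solution is $\pi^\dagger=\mathbb I(r>\beta^\dagger)$. We use the loss of Wu et al. (2025), which is the shortfall in the utility $U(\pi)=\mathbb E_X\{\pi(\tau-\beta^\dagger g)\}$:

$$\mathcal E(\pi)=U(\pi^\dagger)-U(\pi)=\mathbb E_X\big(g\,|r-\beta^\dagger|\,|\pi-\pi^\dagger|\big).\tag{2}$$

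Summing the definition of $g_j$ gives

$$\tau=J-1-\textstyle\sum_jg_j.\tag{3}$$

Hence $g<1-1/J$ wherever $\tau>0$, and we consider $0<\lambda<1-1/J$.

Fix $0<s\le\gamma$, an integer $1\le m\le J$, and a constant $M>2$.

**Assumption 1.** $\{Y(0),Y(1)\}$ is independent of $A$ given $X$. Moreover, $1/M\le e\le1-1/M$ and $1/M\le f\le M$.

**Condition 1 (Smoothness).** Each function $x\mapsto\mathbb P\{Y(a)\le y\mid X=x\}$ has $s$-Hölder norm at most $M$. We have $g\ge1/M$, and $r$ has $\gamma$-Hölder norm at most $M$.

**Condition 2 (Margin).** There is $\beta^\dagger\ge1/M$ with $\Psi(\beta^\dagger)=\lambda$. The density of $r(X)$ is at most $M$ everywhere, and at least $1/M$ within distance $1/M$ of $\beta^\dagger$.

**Condition 3 (Ties).** At each $x$, at most $m$ indices $j$ satisfy $g_j(x)<g(x)+1/M$.

Let $\mathcal P_m$ be the resulting class of distributions. Condition 3 is vacuous for $m=J$. Condition 2 implies that $\mathbb P(|\tau-\beta g|\le t)\le Ct$ for all $\beta$, and that $|\Psi(\beta)-\lambda|\asymp|\beta-\beta^\dagger|$ near $\beta^\dagger$. These are uniform versions of the properties that Wu et al. (2025) derive from their Conditions 1 and 2.

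## 3. The Minimax Lower Bound under Harm Constraint

Infima below are over all estimated rules, including randomized ones.

**Theorem 1 (Lower bound).** *Let $d\ge2$ and $\gamma\ge1$, and let $M$ be sufficiently large in terms of $(d,s,\gamma,J,\lambda)$. There is $c>0$ such that, for all large $N$,*

$$\inf_{\hat\pi}\sup_{\mathbb P\in\mathcal P_m}\mathbb P\big\{\mathcal E(\hat\pi)\ge cN^{-2\alpha_m}\big\}\ge\frac17 .$$

*The bound holds on the subclass with $f\equiv1$ and $e\equiv1/2$.*

When $\gamma=s$, we have $\alpha_m=s/(2s+d)$, so the plug-in bound is optimal up to logarithms. When $\gamma>s$ and $m\ge2$, the exponent $\alpha_m$ lies strictly between $s/(2s+d)$ and $\gamma/(2\gamma+d)$.

The exponent has the following informal explanation. The functions $g_j-\tau/r$ are nonnegative, and one of them vanishes at each point. The product of the $m$ smallest is therefore zero. No polynomial identity of lower degree expresses this fact.

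Now change $r$ by $\delta$ on a window of side $H=\delta^{1/\gamma}$. Oscillations of the outcome probabilities on cells of side $h=\delta^{1/s}$ can hide this change from all moments of order below $m$. The information left in the window is of order $(H/h)^d(Nh^d\delta^2)^m$, which equals one at $\delta=N^{-\alpha_m}$.

Moment matching is an established tool (Lepski et al., 1999; Cai and Low, 2011). The difficulty here is that every realization must have an exactly smooth ratio, also where neighboring oscillations overlap. One could remove the overlaps from the covariate support, as Kennedy et al. (2024) do for the CATE. Like Hou and Li (2026), we keep the design uniform. We do so by combining parity constraints with a random set built by the argument of the Lovász local lemma.

Next, let $\mathcal P_\infty$ consist of the distributions satisfying Assumption 1 and Conditions 1–2 whose outcomes take finitely many values in $[0,1]$, with no bound on their number. As before, $g$ is the sharp harm bound.

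**Corollary 1 (Unrestricted number of levels).** *Let $d\ge2$, $\gamma\ge\max(s,1)$ and $0<\lambda<1$. If $M$ is sufficiently large, then for every $\epsilon>0$ and all large $N$,*

$$\inf_{\hat\pi}\sup_{\mathbb P\in\mathcal P_\infty}\mathbb P\big\{\mathcal E(\hat\pi)\ge N^{-2s/(2s+d)-\epsilon}\big\}\ge\frac17 .$$

## 4. Improved Strategy by Estimating the Ratio

### 4.1. Estimation Procedure

The procedure targets an accuracy $\delta=N^{-\alpha}$, subject to the following condition.

**Condition 4.** Either $\gamma=s$ and $\alpha=s/(2s+d)$, or $\gamma>s$ and $s/(2s+d)<\alpha\le\alpha_m$. In addition, one of the following holds: (i) $\alpha<s/d$; (ii) $s\le1$ and $e$ is known; (iii) $e$ and $f$ are known.

We use a fixed number of independent folds. Each has a Poisson size with mean $n\asymp N$, and these means sum to $N/2$. The sample suffices to fill them except with probability at most $e^{-cN}$. Since the loss is bounded, we ignore that event.

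Partition $[0,1]^d$ into cubic *cells* of side $h\asymp\delta^{1/s}$. Put $v=(Nh^d)^{-1/2}$ and, from now on, $a_N=N^{-s/(2s+d)}\log N$.

**Lemma 1 (Preliminary estimators).** *Let $u$ range over $\tau,g_0,\dots,g_{J-1}$. Under Assumption 1 and Conditions 1 and 4, the following hold for large $N$.*

*(a) One fold yields functions $\hat w(x)$ and $\hat u(x)$ that use only observations in the cell containing $x$. For a deterministic function $c\le w\le C$, they satisfy, pointwise,*

$$\mathbb E\hat w=w,\quad|\mathbb E\hat u-wu|\le Ch^s,\quad\mathbb E\hat w^2\le C(1+v^2),\quad\mathbb E(\hat u-u\hat w)^2\le C(v^2+h^{2s}).$$

*(b) One fold yields pilots $\tilde u$ with pointwise mean squared error at most $CN^{-2s/(2s+d)}$. With probability at least $1-1/N$, all of them satisfy $\|\tilde u-u\|_\infty\le a_N$.*

*(c) Two folds yield a linear functional $\hat I$ such that $\mathbb E|\hat I(\psi)-\mathbb E_X(\psi\tau)|^3\le C\delta^3\|\psi\|_\infty^3$ for each fixed bounded function $\psi$.*

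When $\gamma>s$, the estimates in (a) are undersmoothed and need not be consistent. We use them only through averages of products. Products of undersmoothed estimates from separate folds also appear in Newey and Robins (2018).

For $\gamma>s$, group the cells into *blocks* of side $H/L$, and the blocks into *windows* of side $H\asymp\delta^{1/\gamma}$. Here $L$ is a large fixed integer, and side lengths are rounded so that the partitions are nested. Let $b=1/(2M)$. Since $\beta^\dagger\ge2b$, it is enough to estimate $r_b=\max(r,b)$.

**Algorithm 1: Estimation of $\pi^\dagger$**

*Step 1 (screening).* Compute the pilots. On each window whose center has $\tilde\tau\le b/(2M)$, set $\hat r=b$. At each remaining $x$, list the indices with $\tilde g_j(x)\le\min_i\tilde g_i(x)+2a_N$ as $j_1(x),\dots,j_m(x)$. Repeat or drop entries if needed to obtain length $m$.

*Step 2 (local fitting).* Apply Lemma 1(a) to $m$ fresh folds, indexed by $l$. For a block $Q$, a set $S\subseteq\{1,\dots,m\}$ and a polynomial $p$, define

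$$\hat\Gamma_{Q,S}(p)=\frac1{|Q|}\int_Q\prod_{l\in S}\big\{\hat g^{(l)}_{j_l(x)}(x)-p(x)\hat\tau^{(l)}(x)\big\}\prod_{l\notin S}\hat w^{(l)}(x)\,dx .$$

On a remaining window $W$, call $p$ *feasible* if its degree is less than $\gamma$, $\sup_W|p|\le9M^2$, and $\hat\Gamma_{Q,S}(p)\ge0$ for all $Q\subset W$ and all nonempty $S$. Let $\hat p$ maximize $\int_Wp$ over feasible $p$, with $\hat p=1$ if there is none. Clip $\hat p$ to $[1/M,1/b]$, and let $\hat r$ be its reciprocal.

*Step 3 (aggregation).* Repeat Steps 1–2 on fresh folds a sufficiently large, fixed, odd number of times. Replace $\hat r$ by the pointwise median.

*Step 4 (calibration).* On fresh folds, compute $\hat\Psi(\beta)=\hat I\{\mathbb I(\hat r>\beta)/\hat r\}$. Return $\hat\pi=\mathbb I(\hat r>\hat\beta)$, where

$$\hat\beta=1/M+\mathrm{Leb}\{\beta\in[1/M,M]:\hat\Psi(\beta)>\lambda\}.$$

If $\gamma=s$, replace Steps 1–2 by $\tilde\tau/\max(\min_j\tilde g_j,1/M)$, clipped to $[b,M]$.

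Step 2 rests on the fact that $1/r$ is the largest function $p$ for which all $g_j-p\tau$ are nonnegative, where $\tau>0$. Choosing an extreme feasible polynomial is familiar from boundary regression (Hall and Van Keilegom, 2009). Step 4 uses $g=\tau/r$, which makes the harm bound linear in $\tau$ once $r$ is given. The formula for $\hat\beta$ is a monotone rearrangement (Chernozhukov et al., 2010).

### 4.2. Theoretical Analysis

**Proposition 1.** *Under Condition 4, for all large $N$, all $\mathbb P\in\mathcal P_m$, all $x$ and all $u>0$,*

$$\mathbb P\{|\hat r(x)-r_b(x)|\ge u\delta\}\le Cu^{-4}.$$

**Theorem 2 (Upper bound).** *Under Condition 4, uniformly over $\mathcal P_m$,*

$$\mathbb E\,\mathcal E(\hat\pi)\le CN^{-2\alpha},\qquad\mathbb E\big|\mathbb E_X(g\hat\pi)-\lambda\big|\le\mathbb E\,\mathbb P_X(\hat\pi\ne\pi^\dagger)\le CN^{-\alpha}.$$

Since $s/(2s+d)<s/d$, case (i) of Condition 4 gives a polynomial improvement on the plug-in bound for every $\gamma>s$. It requires no knowledge or smoothness of $e$ and $f$. Moreover, (1) shows that $\alpha_m<s/d$ whenever $s\ge d/(2m)$. Taking $\alpha=\alpha_m$ therefore yields the following.

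**Corollary 2 (Minimax rate).** *In the setting of Theorem 1,*

$$\inf_{\hat\pi}\sup_{\mathbb P\in\mathcal P_m}\mathbb E\,\mathcal E(\hat\pi)\asymp N^{-2\alpha_m}$$

*in each of these cases: (a) $s\ge d/(2m)$, with $e$ and $f$ unknown; (b) $s\le1$, with $e$ known; (c) any $s$, with $e$ and $f$ known.*

## 5. Conclusion

With $m$ possible ties in the harm bound, the smoothness of the ratio receives weight $1/m$ in a harmonic mean. The smoothness of the outcome probabilities receives the rest. The ordinary rate for a $\gamma$-smooth target corresponds to $m=1$, unrestricted binary outcomes correspond to $m=2$, and the plug-in exponent is the limit as $m\to\infty$.

Algorithm 1 uses the model constants and is designed to establish the rate. We have not studied its numerical performance. It meets the harm budget only up to the error in Theorem 2. We leave open adaptation to unknown smoothness, and the exact rate when $\alpha_m\ge s/d$ and neither (ii) nor (iii) of Condition 4 holds. The correlation-based strategy of Wu et al. (2025) is not covered.

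---

# Supplementary Material

## S1. Technical Proofs

### S1.1. Proof of Theorem 1

We begin with two lemmas. In the first, $p$ denotes a density of $O=(X,A,Y)$ with uniform $X$-marginal.

**Lemma S1 (Moment comparison).** *Consider two priors on densities $p\ge c_0$, such that any two realizations differ by at most $\varepsilon$ in supremum norm. Let $E_1,\dots,E_K$ be disjoint covariate regions of volume at most $v_0$. Suppose that:*

- *all realizations agree outside these regions;*
- *under each prior, the restrictions to different regions are independent;*
- *for $l<m$ and $o_1,\dots,o_l$ in the same region, $\mathbb E\prod_{i\le l}p(o_i)$ is the same under both priors.*

*Put $\Lambda=2Nv_0\varepsilon^2/c_0^2$. For a sample of Poisson$(2N)$ size, the total variation distance between the two mixtures is at most $2(Ke^\Lambda\Lambda^m)^{1/2}$.*

*Proof.* Let $P_0,P_1$ be the mixture laws of the observations in one region. Fix a realization $p_*$ of the first prior, with corresponding law $P_*$, and write $\xi=p/p_*-1$.

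The covariate marginals agree, so the likelihood ratio of $p$ to $p_*$ is $\prod_i\{1+\xi(O_i)\}$. The inner product of two such ratios in $L_2(P_*)$ is $\exp(2N\langle\xi,\xi'\rangle)$, where $\langle\cdot,\cdot\rangle$ is the $L_2(p_*)$ inner product on the region. Hence

$$\int\frac{(dP_0-dP_1)^2}{dP_*}=\sum_{l\ge0}\frac{(2N)^l}{l!}\big\|\mathbb E_0\xi^{\otimes l}-\mathbb E_1\xi^{\otimes l}\big\|^2\le4\sum_{l\ge m}\frac{\Lambda^l}{l!}\le4e^\Lambda\Lambda^m .$$

Average over $p_*$. By convexity of $x\mapsto1/x$, the same bound holds for $\chi^2(P_1\|P_0)$, and hence for the squared Hellinger distance. Squared Hellinger distance is subadditive over independent regions, and Hellinger distance bounds total variation. $\square$

The next proof adapts the induction in the local lemma (Erdős and Lovász, 1975; Shearer, 1985). Related constructions of point processes appear in Ambartzumian and Sukiasian (1991).

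**Lemma S2 (Thinning to independence).** *Consider a finite cubic grid in $\mathbb R^d$, and let $\varepsilon_0=2^{-2^d-3^d-1}$. There is a random set $F$ of vertices with the following property. If the cells $Q$ carry independent fair bits $\xi_Q$, independent of $F$, then the vertex variables*

$$B_i=\mathbb I(i\in F)\prod_{Q\ni i}\xi_Q$$

*are independent Bernoulli$(\varepsilon_0)$. Here $Q\ni i$ means that $i$ is a corner of $Q$.*

*Proof.* Let $\mathcal N(I)$ be the set of cells with a corner in $I$, and put $\rho(I)=\varepsilon_0^{|I|}2^{|\mathcal N(I)|}$. It suffices to find $F$ with $\mathbb P(F\supseteq I)=\rho(I)$ for all $I$, since then $\mathbb P(B_i=1\text{ for all }i\in I)=\varepsilon_0^{|I|}$.

By Möbius inversion, such an $F$ exists if

$$Z(I,K)=\sum_{I'\subseteq K}(-1)^{|I'|}\rho(I\cup I')$$

is positive for all disjoint $I,K$. We prove by induction on $|K|$ that

$$Z(I,K)>0,\qquad Z(I\cup\{i\},K)\le\tfrac12Z(I,K)\quad(i\notin I\cup K).\tag{S1}$$

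The recursion $Z(I,K'\cup\{i\})=Z(I,K')-Z(I\cup\{i\},K')$ and the induction hypothesis give, for $K'\subseteq K$,

$$2^{-|K\setminus K'|}Z(I,K')\le Z(I,K)\le Z(I,K').$$

Taking $K'=\emptyset$ proves positivity.

Now obtain $K'$ from $K$ by deleting the fewer than $3^d$ vertices that share a cell with $i$. For $I'\subseteq K'$, adding $i$ multiplies $\rho(I\cup I')$ by $\varepsilon_02^{|\mathcal N(\{i\})\setminus\mathcal N(I)|}$, which does not depend on $I'$. Therefore

$$Z(I\cup\{i\},K)\le Z(I\cup\{i\},K')\le\varepsilon_02^{2^d}Z(I,K')\le\varepsilon_02^{2^d+3^d}Z(I,K).$$

This proves (S1). The argument includes the base case $K=\emptyset$. $\square$

*Proof of Theorem 1.* Take $f\equiv1$ and $e\equiv1/2$, with $A$ independent of everything else. The potential outcomes may be coupled in any way.

**Step 1: a parametrization.** Given a vector $(g_0,\dots,g_{J-1})$ at $x$, set

$$\mathbb P\{Y(1)<j\mid x\}=\frac j{J-1}\,g_j,\qquad\mathbb P\{Y(0)>j\mid x\}=\Big(1-\frac j{J-1}\Big)g_j.\tag{S2}$$

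If all $g_j$ equal one number in $(0,1)$, all $2J$ outcome probabilities are positive. They remain positive for nearby vectors, and they are affine in the vector.

Set $g_j=\bar g$ for $j\ge m$, and let $T=J-1-(J-m)\bar g$. For $z=(z_0,\dots,z_{m-1})$, write $\sigma(z)=\sum_jz_j$. Define the first $m$ coordinates by

$$G(r,z)=T\Big\{z+\frac{1-\sigma(z)}{m+r}\,\mathbf 1\Big\}.$$

By (3), $\tau=Tr\{1-\sigma(z)\}/(m+r)$. Hence, if $\min_jz_j=0$ and these coordinates lie below $\bar g$, the ratio $\tau/g$ is exactly $r$. Direct substitution also gives

$$G\big(r,\;z+u\{1-\sigma(z)\}\mathbf 1\big)=G\Big(r-\frac{ur(m+r)}{1+ur},\;z\Big).\tag{S3}$$

The baseline has $z=0$ and $r_0(x)=b_0(1+x_1)$, so its harm bound is $g^0=T/(m+r_0)$. Choose $\bar g$ slightly above $1-1/J$ and $b_0>0$ small. Then all outcome probabilities are bounded away from zero, $\bar g-g^0$ is bounded away from zero, and $\int g^0>\lambda$. Define $x^*\in(0,1)$ by $\int_{x_1>x^*}g^0=\lambda$, and put $\beta_0=b_0(1+x^*)$.

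**Step 2: two coefficient laws.** Fix an integer $D\ge1/\alpha_m$. Let $B_0,\dots,B_{m-1}$ be independent Bernoulli$(\varepsilon_0)$. Let $\omega\in[0,1]^{m\times D}$ be independent of them, and put $\zeta_{j\ell}=B_j\omega_{j\ell}$. For $t>0$, define an affine map $\mathcal L$ by

$$(\mathcal L\zeta)_{j1}=\zeta_{j1}+t,\qquad(\mathcal L\zeta)_{j\ell}=\zeta_{j\ell}-t\sum_{j'}\zeta_{j',\ell-1}\quad(2\le\ell\le D).$$

Let $\nu_1$ be the uniform law for $\omega$. We claim that, for small $t$, there is a law $\nu_0$ on the same cube such that

$$\zeta\text{ under }\nu_0\quad\text{and}\quad\mathcal L\zeta\text{ under }\nu_1\quad\text{have equal moments of degree less than }m.\tag{S4}$$

Each moment of $\zeta$ is the corresponding moment of $\omega$ times a fixed power of $\varepsilon_0$. Thus (S4) prescribes moments for $\nu_0$ within $O(t)$ of those of $\nu_1$, including total mass one. The Gram matrix of the monomials of degree less than $m$ is invertible on the cube. The prescribed moments are therefore realized by a density equal to one plus a polynomial of size $O(t)$. Fix $t>0$ so that this density is positive.

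**Step 3: two priors on a window.** Let $\delta=N^{-\alpha_m}$ and $H=\delta^{1/\gamma}$. Choose $h\in[\delta^{1/s}/2,\delta^{1/s}]$ with $H/h$ an integer, and put $k=(H/h)^d$. By (1),

$$Nh^d\delta^2\asymp k^{-1/m}\le1.\tag{S5}$$

Let $\kappa,\eta\in(0,1)$ be small constants. Through Step 5, $c$ and $C$ do not depend on them. Place $\lfloor\eta H^{1-d}\rfloor$ disjoint cubic windows of side $H$ with centers on $\{x_1=x^*\}$. Their number tends to infinity because $d\ge2$.

On a window with center $x_W$, let $\theta(x)=\kappa\delta\,\psi\{(x-x_W)/H\}$. Here $\psi$ is a fixed smooth function with values in $[0,1]$, compactly supported in $(-1/2,1/2)^d$ and equal to one on $[-1/4,1/4]^d$. Define

$$r_1=r_0-\frac{t\theta r_0(m+r_0)}{1+t\theta r_0}.$$

Divide the window into cells of side $h$. Take a smooth nonnegative partition of unity $\{\varphi_i\}$ indexed by the vertices. Choose it so that $\varphi_i$ is supported on the cells with corner $i$ and has derivatives of order $l$ bounded by $C_lh^{-l}$. Draw the following independently:

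- for each $j<m$, a set $F_j$ as in Lemma S2;
- for each cell $Q$, a vector $\xi_Q\in\{0,1\}^m$, uniform among vectors with an odd number of zeros;
- for each vertex $i$, an array $\omega_i$ with law $\nu$.

Set

$$\zeta_{ij\ell}=\omega_{ij\ell}\,\mathbb I(i\in F_j)\prod_{Q\ni i}\xi_{Qj},\qquad z_j(x)=\sum_i\varphi_i(x)\sum_{\ell=1}^D\theta(x)^\ell\zeta_{ij\ell}.\tag{S6}$$

Each cell $Q$ has some $j$ with $\xi_{Qj}=0$, and then $z_j$ vanishes throughout $Q$. Since $z\ge0$, we have $\min_jz_j=0$ at every point.

*Prior 0* uses $\nu=\nu_0$ and the vector $G(r_0,z)$. *Prior 1* uses $\nu=\nu_1$ and $G(r_1,z)$. By Step 1, every realization has ratio exactly $r_0$ under the first and exactly $r_1$ under the second. Both agree with the baseline near the boundary of the window.

**Step 4: the two mixtures are close.** Fix the distribution outside the window, and first take a Poisson$(2N)$ sample. Every density below is within $C\kappa\delta$ of the baseline. We apply Lemma S1 repeatedly, each time to at most $Ck$ regions of volume at most $Ch^d$. By (S5), each application costs at most $C\kappa^m$ in total variation. By convexity, we may condition on all variables that are not being replaced.

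First, under either prior, replace each $\xi_Q$ by $m$ independent fair bits. Do so in $3^d$ stages, one for each residue class of cells modulo 3. The vector $\xi_Q$ affects only the cells touching $Q$, and these regions are disjoint within a stage, up to boundaries. On its region, the density is affine in $\xi_Q$. Any $m-1$ coordinates of the parity vector are independent fair bits, so the required moments agree.

After this replacement, Lemma S2 shows that the arrays $\zeta_i$ are independent across vertices and have the law described in Step 2.

Second, in the modified Prior 0, replace each $\zeta_i$ by $\mathcal L\zeta_i'$, where the $\zeta_i'$ are independent and generated with $\nu_1$. Do so in $2^d$ stages, one for each residue class of vertices modulo 2. Within a stage, the supports of the $\varphi_i$ are disjoint up to boundaries. The density is affine in $\zeta_i$, so (S4) supplies the moment condition.

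Let $z'$ be the field (S6) built from the $\zeta_i'$. Since $\sum_i\varphi_i=1$, the field built from the $\mathcal L\zeta_i'$ is

$$z'+t\theta\{1-\sigma(z')\}\mathbf 1+O(\delta^{D+1}).$$

By (S3), the resulting vector is $G(r_1,z')+O(\delta^{D+1})$. Apart from the remainder, this is the modified Prior 1. The remainder costs at most $CN\delta^{D+1}=o(1)$.

The original mixtures are therefore within $C\kappa^m+o(1)$. Total variation is nondecreasing in the sample size, and the Poisson size is at least $N$ with probability at least $1/2$. The distance for exactly $N$ observations is thus at most twice this bound. It is at most $1/2$ for small $\kappa$ and large $N$.

**Step 5: membership in $\mathcal P_m$.** Choose Prior 0 or Prior 1 by an independent fair coin in each window, and use the baseline elsewhere. Fix any realization.

The perturbations of the outcome probabilities have derivatives of order $l$ bounded by $C_l\kappa\delta h^{-l}$. Their $s$-Hölder norms are therefore at most $C\kappa$. The derivatives of $r-r_0$ are bounded by $C_l\kappa\delta H^{-l}$, so its $\gamma$-Hölder norm is at most $C\kappa$. Conditions 1 and 3 follow for large $M$.

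Since $\gamma\ge1$, we have $\delta\le H$. For small $\kappa$, this gives $b_0/2\le\partial_1r\le3b_0/2$. Along each line in direction $x_1$, the ratio increases from $b_0$ to $2b_0$. The density of $r(X)$ therefore lies between $2/(3b_0)$ and $2/b_0$ on $[b_0,2b_0]$.

The sets $\{r>\beta_0\}$ and $\{r_0>\beta_0\}$ differ in volume at most $C\eta\kappa\delta$. Also, $|g-g^0|\le C\kappa\delta$ on the windows, whose total volume is at most $\eta H$. Thus $|\Psi(\beta_0)-\lambda|\le C\eta\kappa\delta$. Since the slope of $\Psi$ is bounded away from zero, $\beta^\dagger$ exists and

$$|\beta^\dagger-\beta_0|\le C\eta\kappa\delta.\tag{S7}$$

This verifies Condition 2.

**Step 6: reduction to testing.** We finish with Assouad's argument, as in Audibert and Tsybakov (2007). On the central cube of side $H/2$ in each window, $r_0-r_1\ge c_1\kappa\delta$ for a constant $c_1>0$. Choose $\eta$ so that the bound in (S7) is at most $c_1\kappa\delta/6$.

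Let $\mathcal D$ be the part of these central cubes on which

$$c_1\kappa\delta/3\le r_0-\beta_0\le2c_1\kappa\delta/3.$$

For small $\kappa$, its volume is of order $\eta\kappa\delta$. On $\mathcal D$, we have $|r-\beta^\dagger|\ge c_1\kappa\delta/6$, and $\pi^\dagger$ treats exactly when the window uses Prior 0.

By Step 4, for any $\hat\pi$ and any $x\in\mathcal D$, the mean of $|\hat\pi(x)-\pi^\dagger(x)|$ under the prior and the data is at least $1/4$. The variable $|\mathcal D|^{-1}\int_{\mathcal D}|\hat\pi-\pi^\dagger|$ lies in $[0,1]$, so it is at least $1/8$ with probability at least $1/7$. On that event, (2) gives $\mathcal E(\hat\pi)\ge c\delta^2$. $\square$

### S1.2. Proof of Corollary 1

Use the preceding construction with $m=J$. All baseline coordinates are now equal, so (S2) is valid for every $b_0>0$. Take $b_0=(J-1)b_1$ and divide the outcomes by $J-1$. The baseline ratio becomes $b_1(1+x_1)$, and

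$$g^0(x)=\{J/(J-1)+b_1(1+x_1)\}^{-1}.$$

Fix $b_1>0$ with $1/(1+2b_1)>\lambda$. For all large $J$, the point $x^*$ stays in a compact subset of $(0,1)$. By (S2), the baseline distribution functions have Hölder norms bounded independently of $J$.

The perturbations have Hölder norms at most $C_J\kappa$, and $\kappa$ may depend on $J$. The rescaled ratio has density between $2/(3b_1)$ and $2/b_1$ on $[b_1,2b_1]$. Hence one $M$ works for all large $J$.

We obtain a lower bound $c_JN^{-2\alpha_J}$ for each such $J$. Since $\alpha_J\to s/(2s+d)$, the result follows. $\square$

### S1.3. Proof of Lemma 1

Each $u$ has the form $\sum_a\mathbb E\{\chi_a(Y)\mid A=a,X=x\}$ for bounded functions $\chi_a$. Each summand has bounded $s$-Hölder norm.

*Part (a), case (i).* Here $Nh^d\ge N^c$ for large $N$. In each cell and arm, regress $\chi_a(Y)$ on the monomials of degree less than $s$, rescaled to the cell.

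Call the cell *good* if it contains at most $2Mnh^d$ observations and both Gram matrices have smallest eigenvalue at least $cnh^d$. For small $c$, Assumption 1 and Bernstein's inequality show that this fails with probability at most $C\exp(-cNh^d)$. Let $\hat w$ be the indicator of a good cell. Let $\hat u$ be the sum of the two fits on a good cell, and zero otherwise.

Condition on the covariates and treatments. On a good cell, each fit is linear in the responses, with weights bounded by $Cv^2$ and absolute weights summing to at most $C$. It reproduces polynomials of degree less than $s$. It is therefore bounded, with conditional bias $O(h^s)$ and variance $O(v^2)$. The four claims follow.

*Part (a), cases (ii) and (iii).* Put

$$Z_u=\frac{A\chi_1(Y)}{e(X)}+\frac{(1-A)\chi_0(Y)}{1-e(X)},\quad\hat u(x)=\frac1n\sum_i\mathcal K(x,X_i)Z_{u,i},\quad\hat w(x)=\frac1n\sum_i\mathcal K(x,X_i).$$

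In case (ii), let $\mathcal K(x,x')$ be $h^{-d}$ times the indicator that $x$ and $x'$ share a cell. Then $w$ is the cell average of $f$.

In case (iii), let $\mathcal K(x,x')=\Pi(x,x')/f(x')$, where $\Pi$ is the kernel of the Lebesgue projection onto cellwise polynomials of degree less than $s$. Then $w=1$.

In both cases the bias is $O(h^s)$. The variances of the Poisson sums are at most $Cn^{-1}\mathbb E\mathcal K(x,X)^2\le Cv^2$.

*Part (b).* Use the least squares construction with cells of side proportional to $N^{-1/(2s+d)}$. The mean squared error bound follows as above. Hoeffding's inequality for the fitted coefficients, with a union bound over cells, gives the uniform bound.

*Part (c).* Assume $\|\psi\|_\infty\le1$. If $e$ is known, take $\hat I(\psi)=n^{-1}\sum_i\psi(X_i)Z_{\tau,i}$. Its $L_3$ error is $O(N^{-1/2})=O(\delta)$.

In case (i), replace $Z_{\tau,i}$ by $\hat\tau(X_i)$, computed as in (a) from another fold. Since $\hat\tau$ is bounded, $\hat I(\psi)$ is within $O(N^{-1/2})$ of $\int\psi\hat\tau f$ in $L_3$.

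Given the design of that other fold, this integral is a sum of $O(N)$ independent bounded responses with weights $O(1/N)$. Its centered $L_3$ norm is $O(N^{-1/2})$. Its bias is $O(h^s)$ when all cells are good, and the probability of a bad cell is smaller than any power of $1/N$. $\square$

### S1.4. Proof of Proposition 1

We first show that one repetition of Steps 1–2 satisfies

$$\mathbb P\{|\hat r(x)-r_b(x)|\ge u\delta\}\le Cu^{-2}+CN^{-c}.\tag{S8}$$

For $\gamma=s$, this follows from Lemma 1(b) and Chebyshev's inequality. Suppose that $\gamma>s$. Put $k=(H/h)^d$ and $\epsilon_N=\max(1,v)\,k^{-1/(2m)}$. The inequalities $s/(2s+d)<\alpha\le\alpha_m$ give

$$\delta+a_N=o\{\min(1,v)\},\qquad vk^{-1/(2m)}\le C\delta,\qquad\epsilon_N\le CN^{-c}.\tag{S9}$$

**Step 1: screening.** Condition on pilots whose uniform errors are at most $a_N$, and let $N$ be large. On a screened-out window, $\tau\le b/M$. Hence $r_b=b$, and the estimate is exact.

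On any other window $W$, we have $r\ge\tau\ge b/(4M)$, since $g\le1$. Thus $q=1/r$ is at most $8M^2$ and has bounded $\gamma$-Hölder norm on $W$. Its Taylor polynomial $\bar q$ satisfies $|q-\bar q|\le C\delta$.

Every listed index has $g_j\le g+4a_N$, so no index is dropped, by Condition 3. The list contains a true minimizer. Consequently,

$$\min_lg_{j_l}=q\tau,\qquad\max_l|g_{j_l}-\bar q\tau|\le C(a_N+\delta).\tag{S10}$$

For a candidate polynomial $p$, write $\phi=p-\bar q$ and $\|\phi\|=\sup_W|\phi|$. Independence of the folds gives

$$\Gamma_{Q,S}(p):=\mathbb E\hat\Gamma_{Q,S}(p)=\frac1{|Q|}\int_Qw^m\prod_{l\in S}y_l,$$

where $y_l=\mathbb E(\hat g_{j_l}-p\hat\tau)/w$. By Lemma 1(a) and (S10),

$$\min_ly_l=-\phi\tau+O(\delta).\tag{S11}$$

**Step 2: the stochastic error.** We claim that there is a random variable $V\ge1$ with $\mathbb EV^2\le C$ such that, for all $p$, all $Q\subset W$ and all nonempty $S$,

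$$|\hat\Gamma_{Q,S}(p)-\Gamma_{Q,S}(p)|\le\{V(\delta+\epsilon_N\|\phi\|)\}^{|S|}.\tag{S12}$$

Write $\hat g_{j_l}-p\hat\tau=(\hat g_{j_l}-\bar q\hat\tau)-\phi\hat\tau$. The first term equals

$$(\hat g_{j_l}-g_{j_l}\hat w)-\bar q(\hat\tau-\tau\hat w)+(g_{j_l}-\bar q\tau)\hat w.$$

Its second moment is at most $Cv^2$, by Lemma 1(a), (S9) and (S10). The second moments of $\hat\tau$ and $\hat w$ are at most $C\max(1,v)^2$.

Expand $\phi$ in monomials rescaled to $W$. Its coefficients are $O(\|\phi\|)$. Then $\hat\Gamma_{Q,S}(p)$ is a sum of boundedly many terms. A term containing $i$ factors $\hat g_{j_l}-\bar q\hat\tau$ is a product of $|S|-i$ coefficients and a random average that does not depend on $p$.

This average runs over $k/L^d$ independent cells, and its integrand has $m$ independent factors. By (S9), its standard deviation is at most

$$Cv^i\max(1,v)^{m-i}k^{-1/2}\le C\delta^i\epsilon_N^{m-i}\le C\delta^i\epsilon_N^{|S|-i}.$$

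Divide each absolute centered average by $\delta^i\epsilon_N^{|S|-i}$, and sum over all terms, sets and blocks of $W$. Taking $V$ to be one plus a constant multiple of this sum proves (S12).

From now on, assume $V\le(\delta+\epsilon_N)^{-1/2}$. This fails with probability at most $CN^{-c}$, and it ensures $V(\delta+\epsilon_N)=o(1)$.

**Step 3: the fit is not too low.** Take $p=\bar q-C_1V\delta$, with $C_1$ a large constant. By (S11), all $y_l\ge cC_1V\delta$, so $\Gamma_{Q,S}(p)\ge c(cC_1V\delta)^{|S|}$. For large $N$, the error in (S12) is at most $(2V\delta)^{|S|}$. Hence $p$ is feasible if $C_1$ is large enough.

It follows that $\phi=\hat p-\bar q$ has average at least $-C_1V\delta$ on $W$. Equivalence of norms on polynomials gives

$$c\|\phi\|\le\frac1{|W|}\int_W|\phi|\le2\sup_W\max(\phi,0)+C_1V\delta .$$

Thus either $\|\phi\|\le CV\delta$, or $\phi(x_0)\ge c\|\phi\|$ at some $x_0\in W$.

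**Step 4: the fit is not too high.** In the second case, let $Q$ contain $x_0$, and put $t=\phi(x_0)\tau(x_0)\asymp\|\phi\|$. We have $\|\nabla\phi\|\le C\|\phi\|/H$. Together with (S11), this shows that, throughout $Q$,

$$|\min_ly_l+t|\le Ct\{L^{-1}+H^{\min(s,1)}\}+C\delta,$$

where $C$ does not depend on $L$. Set $\eta=1/(4m)$, and fix $L$ large. Unless $t\le C\delta$, the right side is at most $\eta t$.

The numbers $z_l=y_l/t+1+\eta$ are then nonnegative, and the smallest is at most $2\eta$. Therefore

$$\prod_lz_l-2\eta\sum_i\prod_{l\ne i}z_l\le0.\tag{S13}$$

The left side expands as $\sum_Sc_St^{-|S|}\prod_{l\in S}y_l$, where

$$c_S=(1+\eta)^{m-|S|}-2\eta(m-|S|)(1+\eta)^{m-|S|-1}\in[1/2,2].$$

Multiply (S13) by $w^m$ and average over $Q$. The term $S=\emptyset$ is at least a positive constant. Hence some nonempty $S$ has $\Gamma_{Q,S}(\hat p)\le-ct^{|S|}$.

Feasibility gives $\hat\Gamma_{Q,S}(\hat p)\ge0$, so (S12) yields $ct\le V(\delta+\epsilon_N\|\phi\|)$. Since $V\epsilon_N=o(1)$, we again obtain $\|\phi\|\le CV\delta$.

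Clipping and taking the reciprocal is a Lipschitz map that sends $q$ to $r_b$. Thus $|\hat r-r_b|\le CV\delta$ on $W$, and Chebyshev's inequality proves (S8).

**Step 5: the median.** The error is at most $M$, and $\delta\ge N^{-1/2}$. So only $1\le u\le MN^{1/2}$ matters. In this range, (S8) is at most $Cu^{-c'}$, for an exponent $c'>0$ that does not depend on the number of folds.

The median of $2K-1$ independent repetitions has error at least $u\delta$ only if $K$ of them do. Taking $K\ge4/c'$ completes the proof. $\square$

### S1.5. Proof of Theorem 2

Write $\Delta=|\hat r-r_b|$, and let $\|\cdot\|_p$ denote the $L_p$ norm over the data. For $\beta\in[1/M,M]$, Condition 2 gives $\mathbb P_X(|r_b-\beta|\le u)\le Cu$. Summing over dyadic ranges shows that, for each fixed $a>1$,

$$\mathbb E_X\min(1,\delta/|r_b-\beta|)^a\le C\delta.\tag{S14}$$

For these $\beta$, we have $\Psi(\beta)=\mathbb E_X\{\tau\,\mathbb I(r_b>\beta)/r_b\}$. Replacing $r_b$ by $\hat r$ changes this expression by at most

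$$C\,\mathbb E_X\Delta+C\,\mathbb P_X(|r_b-\beta|\le\Delta).$$

By Proposition 1 and Minkowski's inequality, the first term has $L_3$ norm $O(\delta)$. So does the second, by (S14) with $a=4/3$. Applying Lemma 1(c) conditionally on $\hat r$, we conclude that

$$\|\hat\Psi(\beta)-\Psi(\beta)\|_3\le C\delta.$$

Condition 2 and monotonicity give $|\Psi(\beta)-\lambda|\ge c|\beta-\beta^\dagger|$ on $[1/M,M]$. The formula defining $\hat\beta$ returns $\beta^\dagger$ when applied to $\Psi$. Hence Minkowski's and Markov's inequalities give

$$\|\hat\beta-\beta^\dagger\|_2\le\int_{1/M}^M\mathbb P\big\{|\hat\Psi(\beta)-\Psi(\beta)|\ge c|\beta-\beta^\dagger|\big\}^{1/2}d\beta\le C\int_{\mathbb R}\min\Big(1,\frac\delta{|\beta-\beta^\dagger|}\Big)^{3/2}d\beta\le C\delta .$$

Put $R=|r_b-\beta^\dagger|$. Since $\beta^\dagger\ge2b$, we have $g|r-\beta^\dagger|\le CR$. If $\hat\pi\ne\pi^\dagger$, then $R\le2\Delta$ or $R\le2|\hat\beta-\beta^\dagger|$. By (2), Proposition 1 and (S14) with $a=3$,

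$$\mathbb E\,\mathcal E(\hat\pi)\le C\,\mathbb E_X\{R\min(1,\delta/R)^4\}+C\,\mathbb E(\hat\beta-\beta^\dagger)^2\le C\delta^2 .$$

Finally, $1/M\le g\le1$ and $\mathbb E_X(g\pi^\dagger)=\lambda$, so

$$|\mathbb E_X(g\hat\pi)-\lambda|\le\mathbb P_X(\hat\pi\ne\pi^\dagger)\le\mathbb P_X(|r-\beta^\dagger|\le\delta)+M\mathcal E(\hat\pi)/\delta .$$

The right side has expectation $O(\delta)$. $\square$
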